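# Federated Sparsification of Very Wide Convex Models with Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated pruning aims to produce a small model as good as the dense one while communicating little. We determine, up to logarithmic factors, what this costs for sufficiently wide convex models. Suppose $N$ clients hold $n$ samples in total and train a linear model with $d\ge n$ weights under an $\ell_1$ budget, with convex Lipschitz losses. Our randomized protocol, *FedRace*, finds a model with at most $n+1$ nonzero weights whose loss is within $\epsilon$ of the constrained optimum. It exchanges $\tilde O(Nd+n^2)$ bits in total, with polylogarithmic dependence on $1/\epsilon$. It assumes no smoothness, no condition number and no similarity between clients. Every protocol needs $\Omega(Nd)$ bits at small inverse-polynomial $\epsilon$, so the bound is then optimal whenever $n^2\le Nd$. By contrast, gradient training from zero with nested, uncompressed masks can require $\Omega(nd)$ transmitted weights under every pruning schedule. The main tool is an amortized search that finds $T$ improving coordinates in succession with $\tilde O(d+T)$ bits per client. The method also covers neuron pruning in convex models and, under restricted strong convexity and smoothness, any number of samples.

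## 1 Introduction

In federated learning [2], clients train a common model by exchanging messages with a server. For a model with $d$ weights, a *dense round* costs each client $d$ numbers. Stripelis et al. [1] proposed FedSparsify, which removes small weights on a schedule as training proceeds. In their experiments it keeps under a tenth of the weights at similar accuracy, but reduces communication only about threefold. A constant fraction of its rounds are still nearly dense, and its convergence theorem does not compare the final model with the dense optimum.

This leaves a basic question. *How many dense rounds' worth of communication does it take to find a sparse model as good as the dense one?*

The difficulty is heterogeneity. Whether a weight is useful depends on the sum of the clients' gradients, and no client can judge this alone. Finding even one useful weight contains the set disjointness problem, which costs $\Omega(d)$ bits. Adding that weight changes the gradients, so it seems that this price must be paid repeatedly.

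We show that, for convex losses, it needs to be paid only a polylogarithmic number of times. Our results are as follows.

- **Near-linear communication (Theorem 1).** For convex Lipschitz losses of a linear model on $n\le d$ samples, $\tilde O(Nd+n^2)$ bits suffice to find an $(n+1)$-sparse $\epsilon$-minimizer over an $\ell_1$ ball. If $n^2\le Nd$, the whole training costs as much as polylogarithmically many dense rounds. The theorem also covers groups of weights, a convex case of the structured pruning that [1] leaves to future work.
- **Amortized search (Theorem 2).** Suppose one fixed, unknown model guarantees that each of $T$ adaptive searches for a useful weight has an answer. Then all the searches together cost $\tilde O(d+T)$ bits per client.
- **Many samples (Theorem 3).** If the global loss has restricted condition number $\kappa$, then $\tilde O(d+s\kappa^2)$ bits per client give a model with $\tilde O(s\kappa)$ weights within $\epsilon$ of the best $s$-sparse model.

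Section 5 gives the matching $\Omega(Nd)$ lower bound and the separation from pruning schedules. We make no claim about general nonconvex networks.

## 2 Background and Related Work

A server has a private link to each of $N$ clients. Client $k$ holds a loss $f_k$, and $f=\frac1N\sum_k f_k$. All parties share a random string, every client participates, and local computation is exact and free. We count bits in both directions.

The weights form $m$ *blocks* $w_b\in\mathbb R^p$, so $d=mp$. Norms are Euclidean unless marked otherwise, and $\mathbb B$ is the unit ball of $\mathbb R^p$. The feasible set is
$$\mathcal W=\Big\{w:\sum_b\|w_b\|\le R\Big\}.$$
For $p=1$ this is the $\ell_1$ ball. For $p>1$ a block can be a neuron: in a two-layer gated ReLU network with fixed gates, a weight-decay budget is equivalent to such a constraint [28].

**Sparse Optimization for Centralized Training.** Frank–Wolfe and greedy methods add one coordinate at a time [5, 6], and a sufficiently good coordinate can replace the best one [7]. The descent argument in Theorem 3 follows [6]. Our reweighting of blocks is related to Clarkson's algorithm [8] and to rescaling methods for conic feasibility [9, 10]. Fast interior point methods also combine sketches with infrequent coordinate updates [11].

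**Sparse Optimization for Federated Training.** PruneFL [3] and FedDST [4] adjust masks during training. Federated composite optimization [12] needs a number of dense rounds polynomial in $1/\epsilon$. Few dense rounds suffice when clients have large, identically distributed samples [13]. Other approaches sketch the data for approximate Lasso [18], or use random directional derivatives for smooth unconstrained problems, at a cost polynomial in $1/\epsilon$ [17]. Lower bounds linear in $d$ are known for statistical learning with $\ell_1$-bounded models [19].

**Communication Complexity of Optimization.** Bellet et al. [14] distribute Frank–Wolfe when each *feature* is held by one machine, which makes the search for a coordinate local. In our setting every feature is spread over all clients. Vempala et al. [15] and Ghadiri et al. [16] study regression and linear programming with bounds aimed at tall matrices, such as $\tilde O(Nd+d^2)$ bits for least squares. For the problem in Theorem 1 at high accuracy, the approaches we know either send the data, at cost $\tilde O(nd)$, or use a number of dense rounds polynomial in $n$ or in a condition number.

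We recover the largest randomly scaled entries of a distributed vector with a known technique, CountSketch combined with exponential scaling [20, 21, 22]. The new step is the rule that updates the scaling between searches, together with its amortized analysis.

## 3 FedRace: Federated Race–Merge–Tune

FedRace builds its output from a short list of selected blocks. What it reduces progressively is the traffic spent on the other blocks. A block that takes up communication without being useful becomes less likely to be heard again.

**Queries.** In a *query*, client $k$ holds an affine function $h_b^k:\mathbb B\to[-1,1]$ for every block $b$. Put $h_b=\frac1N\sum_k h_b^k$. An *answer* is a pair $(b,x)$ with $x\in\mathbb B$ and $h_b(x)<0$.

A *witness* consists of points $x_b\in\mathbb B$ and weights $\pi_b\ge0$ with $\sum_b\pi_b\le1$. A query is *valid*, with margin $\gamma$, if
$$\sum_b\pi_b\,h_b(x_b)\le-\gamma. \tag{1}$$
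In our applications the witness is the unknown optimal model, and (1) follows from convexity.

**Tolls.** Each block has a public *toll* $\psi_b$, a positive affine function on $\mathbb B$. A large toll lowers the priority of the block.

---

**Algorithm 1: FedRace.** All tolls start as the constant $1$. There are at most $T$ queries.

**Procedure** Race$(h)$

1. Each client adds $\gamma/2$ to its functions and rounds their coefficients, the rounding changing each function by at most $\gamma/4$. Let $\tilde h_b$ be the average over clients. Call $b$ *useful* if $\min_{\mathbb B}\tilde h_b<0$.
2. Draw shared independent $E_b\sim\mathrm{Exp}(1)$. Define the *rate* $\rho_b=\max_{\mathbb B}|\tilde h_b|/\psi_b$ and the *key* $v_b=\rho_b/E_b$.
3. Using sketches, list the blocks in decreasing order of key up to the first useful one. That block *wins*, and those before it are *struck*. Broadcast $\tilde h_b$ for the listed blocks.
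4. For every listed block set $\psi_b\leftarrow\psi_b+\tilde h_b/(2\rho_b)$. Add a further $1/T$ to the winner's toll.
5. Return the winner $b$ and a minimizer of $\tilde h_b$.

**Procedure** Server$(\ell)$, for a target loss $\ell$ (details in Appendix B)

1. Maintain a convex body whose points are tuples of affine functions, one per client. These are candidate lower bounds on the local losses.
2. Repeat $T$ times. Send each client its part of the centroid.
   - If some part is not a lower bound, that client supplies a cut.
   - Otherwise, *race* for a one-block model at which the averaged bound is below $\ell$, up to a tolerance. *Merge* that model's predictions from the clients, and use them as a cut.
3. *Tune* a convex combination of the selected models, keeping at most $n+1$ of them.

---

**Why Strikes Are Safe.** Let $\Lambda$ be the total rate of the useful blocks. Apart from the term $1/T$, the expected change of $\psi_b$ is at most $\tilde h_b/(2\Lambda)$. The factor $1/(2\Lambda)$ is the same for every block. By (1), the toll paid by the witness therefore stays small, and some useful block always keeps a non-negligible rate.

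**Why Strikes Are Few.** A strike raises a toll by a factor $3/2$ in some direction, and tolls stay polynomially bounded. So there are only $\tilde O(m+T)$ strikes. A query costs an amount proportional to its number of strikes plus one, up to logarithmic factors.

## 4 FedRace Communication Analysis

Throughout, $\tilde O$ hides polylogarithmic factors in $N$, $d$, $1/\delta$, the inverse relative accuracy ($GR/\epsilon$ or $M/\epsilon$) and, where it appears, $\kappa$. The numerical parameters of each theorem are known to all parties.

**Theorem 1.** *Let $f_k(w)=F_k(X_kw)$, where the matrix $X_k\in\mathbb R^{n_k\times d}$ and the convex function $F_k:\mathbb R^{n_k}\to\mathbb R$ are known only to client $k$, and $n_k\ge1$. Suppose that $n=\sum_k n_k\le m$, and that all subgradients of $f_k$ at points of $\mathcal W$ have norm at most $G$.*

*For $0<\epsilon\le GR$ and $0<\delta<1$, FedRace outputs $w\in\mathcal W$ with at most $n+1$ nonzero blocks such that, with probability at least $1-\delta$,*
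$$f(w)\le\min_{u\in\mathcal W}f(u)+\epsilon.$$
*Client $k$ sends and receives $\tilde O(d+n\,n_k)$ bits in $\tilde O(n)$ exchanges. The total is $\tilde O(Nd+n^2)$ bits.*

The proof is in Appendix B. For a linear model, $n_k$ is the number of local samples times the number of outputs. The theorem covers the constrained forms of the Lasso, the group Lasso, sparse logistic regression and the $\ell_1$ support vector machine, for any partition of the data.

It also gives guarantees for individual clients. Suppose some model in $\mathcal W$ meets a target $\ell_k$ for every client. Applying the theorem to $\max(f_k-\ell_k,0)$ with accuracy $\epsilon/N$ gives one sparse model that meets every target within $\epsilon$.

Theorem 1 rests on the following result, proved in Appendix A.

**Theorem 2.** *Fix $\gamma,\delta\in(0,1)$ and a witness unknown to the parties. Race can process $T$ adaptively chosen queries with*
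$$O\Big((m+T)\,p\,\log^3\frac{2NmpT}{\gamma\delta}\Big)$$
*bits on each link and $O(T\log 2m)$ exchanges. It either answers each query correctly or aborts. The probability that it aborts while all queries so far have been valid is at most $\delta$. The server uses only sums of the clients' messages.*

When samples are plentiful, restricted conditioning can replace the bound on $n$.

**Theorem 3.** *Let $\kappa=L/\mu\ge1$, $s\ge1$, $0<\epsilon\le M$ and $K=\lceil72s\kappa\ln(8M/\epsilon)\rceil$. Suppose the $f_k$ are differentiable and that, for all $w,w'$ with at most $K$ nonzero blocks each,*
$$\tfrac\mu2\|w'-w\|^2\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\tfrac L2\|w'-w\|^2. \tag{2}$$
*Suppose also that $|f_k(w)|\le M$ and $\|\nabla f_k(w)\|^2\le\mu M$ at every such $w$ with $f(w)\le f(0)$.*

*Then a protocol with $\tilde O(d+ps\kappa^2)$ bits on each link outputs a model with at most $K$ nonzero blocks. With probability at least $1-\delta$, its loss is at most $\epsilon$ above that of the best model with at most $s$ nonzero blocks. The server uses only sums of the clients' messages.*

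The proof is in Appendix C. Here there is no norm constraint, and the local losses need not be convex. Heterogeneity enters only through $\log M$.

## 5 Evaluation

We compare Theorem 1 with two lower bounds. Both adapt standard arguments, namely symmetrization [26] and a chain split between two machines [27]. They are proved in Appendix D.

**Arbitrary Protocols.** The term $Nd$ cannot be avoided.

**Proposition 4.** *Let $p=1$, $N\ge2$, $GR/\epsilon\ge800N^2d^{3/2}$, and let $d$ be sufficiently large. A protocol that finds an $\epsilon$-minimizer in $\mathcal W$ with probability $0.9$ needs $\Omega(Nd)$ bits in the worst case, even for linear losses ($n_k=1$).*

For weight pruning with $N\le n\le\sqrt{Nd}$ and such inverse-polynomial accuracy, the communication complexity is therefore $\tilde\Theta(Nd)$. Up to logarithms, this improves on sending the data by the average local sample size $n/N$.

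**Pruning Schedules.** A *schedule protocol* starts from $w=0$ and uses masks $\mathcal M_1\supseteq\mathcal M_2\supseteq\cdots$. In round $t$, each client takes any number of gradient steps on its own loss within $\mathcal M_t$ and uploads $|\mathcal M_t|$ weights. The server averages them and applies the next mask. It may choose that mask by any randomized rule based on the local models seen so far. Both variants of FedSparsify have this form when started from zero with exact gradients.

**Proposition 5.** *Let $p=1$, $N=2$, $R=1$, $2\le n\le d/2$ and $\epsilon<1/(2n^3)$. There is a distribution over least-squares problems with $n$ samples and $G=O(1)$ on which every $\epsilon$-minimizer has at least $n$ nonzero weights. Every schedule protocol that finds one with probability $0.9$ has $\mathbb E\sum_t|\mathcal M_t|\ge0.45\,nd$.*

So the sparsity in Theorem 1 is optimal within one weight, and no choice of schedule reaches its communication bound when $n$ is a fixed power of $d$ below one.

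## 6 Conclusion

For convex Lipschitz losses of a sufficiently wide linear model, a federation can reach the constrained dense optimum with a sparse model at the cost of polylogarithmically many dense rounds, whatever the heterogeneity.

The result has limits. We have not optimized constants or run experiments, and we do not show that the $n^2$ term is necessary. The protocol of Theorem 1 uses $\tilde O(n)$ short exchanges and exact centroids. It also reveals to the server the predictions of $\tilde O(n)$ one-block models on every sample. Reducing the interaction and the disclosure are natural next steps.

## Appendix A: Proof of Theorem 2

Put $U=(4mpT/(\gamma\delta))^{10}$. The rounding gives $h_b\le\tilde h_b\le h_b+3\gamma/4$. Hence $|\tilde h_b|\le2$, every point where $\tilde h_b$ is negative is an answer, and a valid query satisfies
$$\sum_b\pi_b\tilde h_b(x_b)\le-\gamma/4. \tag{3}$$
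Steps 1 and 2 analyze the process in which line 3 of Race is carried out exactly, stopped before the first invalid query. Steps 3 and 4 implement line 3.

**Step 1: the witness pays a bounded toll.** A struck block has $\tilde h_b\ge0$, so its toll does not decrease. The winner's new toll is at least $\psi_b/2+1/T$. Thus $\psi_b\ge1/T$ always.

Let $\Phi=\sum_b\pi_b\psi_b(x_b)$. Condition on the past and on the current query. By (3), the total rate $\Lambda$ of the useful blocks is positive. The variables $1/v_b$ are independent exponentials with rates $\rho_b$, and blocks of rate zero are never listed.

- A useful block wins with probability exactly $\rho_b/\Lambda$.
- Any other block is struck with probability $\rho_b/(\rho_b+\Lambda)\le\rho_b/\Lambda$, and it has $\tilde h_b(x_b)\ge0$.

Therefore
$$\mathbb E[\Delta\Phi]\le\frac1{2\Lambda}\sum_b\pi_b\tilde h_b(x_b)+\frac1T\le\frac1T.$$
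So $\Phi_t+(T-t)/T$ is a nonnegative supermartingale that starts at no more than $2$. By the maximal inequality, $\Phi\le4/\delta$ throughout, except with probability $\delta/2$. Also, all the $E_b$ lie in $[1/U,U]$, except with probability $2mT/U\le\delta/4$. Assume both events.

By (3),
$$\frac\gamma4\le\sum_{b\text{ useful}}\pi_b|\tilde h_b(x_b)|\le\Phi\max_{b\text{ useful}}\rho_b.$$
So the winner's key is at least $\gamma\delta/(16U)\ge\tau_0:=U^{-2}$. Every listed block then has $\rho_b\ge U^{-3}$, and its toll grows by at most $U^3+1$. Hence $\psi_b\le U^4$ throughout.

**Step 2: there are few strikes.** Identify the affine function $h(x)=h_0+\langle\bar h,x\rangle$ with $(h_0,\bar h)\in\mathbb R^{p+1}$, and put
$$\det h=h_0^2-\|\bar h\|^2=(\max_{\mathbb B}h)(\min_{\mathbb B}h).$$
The nonnegative functions form the Lorentz cone $h_0\ge\|\bar h\|$. For a positive $\psi$, let $A_\psi$ be the Lorentz boost taking $\psi$ to $(\sqrt{\det\psi},0)$, divided by $\sqrt{\det\psi}$. This linear map sends the cone onto itself, and satisfies $A_\psi\psi=1$ and $\det(A_\psi h)=\det h/\det\psi$.

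The rate $\rho=\max|h|/\psi$ is the least $r$ with $-r\psi\le h\le r\psi$. Consequently
$$\rho=\max_{\mathbb B}|A_\psi h|,\qquad \rho/\sqrt2\le\|A_\psi h\|\le\rho, \tag{4}$$
and
$$\frac{\det(\psi+h/(2\rho))}{\det\psi}=\Big(1+\frac{\max A_\psi h}{2\rho}\Big)\Big(1+\frac{\min A_\psi h}{2\rho}\Big).$$
This ratio is at least $3/2$ if $h\ge0$, and at least $1/4$ in every case. Adding $1/T$ to a toll only increases its determinant.

The product $\prod_b\det\psi_b$ starts at $1$ and never exceeds $U^{8m}$. If there are $J_{\rm tot}$ strikes in all, then $(3/2)^{J_{\rm tot}}4^{-T}\le U^{8m}$. Thus
$$J_{\rm tot}=O(m\log U+T). \tag{5}$$

**Step 3: listing blocks by sketches.** Consider a query with $J$ strikes. For an integer $q\ge q_0:=\lceil4\ln U\rceil$, put $Q=10^6q$. We show how to find at most $Q$ blocks that include the first $\min(q,J+1)$ blocks in key order.

The expected number of keys that are at least $\tau$ is
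$$\lambda(\tau)=\sum_b\big(1-e^{-\rho_b/\tau}\big).$$
For the analysis, let $\tau$ be the least number with $\tau\ge\tau_0$ and $\lambda(\tau)\le2q$. It does not depend on the current $E_b$.

If $\tau>\tau_0$, then $\lambda(\tau)=2q$. By a Chernoff bound, at least $q$ keys are then at least $\tau$, except with probability $e^{-q/4}\le1/U$. If $\tau=\tau_0$, then the first $J+1$ keys are at least $\tau$, by Step 1. In both cases it suffices to find every block with $v_b\ge\tau$.

Let $Z=\sum_b\min(v_b^2/\tau^2,1)$. By concavity of $1-e^{-y}$, we have $\lambda(\tau\sqrt y)\le\lambda(\tau)/\sqrt y$ for $0<y\le1$. So
$$\mathbb EZ=\int_0^1\lambda(\tau\sqrt y)\,dy\le4q.$$
The terms of $Z$ are independent and lie in $[0,1]$. Hence $Z\le8q$, except with probability $1/U$. Fix keys for which this holds.

Put $\zeta_b=A_{\psi_b}\tilde h_b/E_b$. By (4), $v_b/\sqrt2\le\|\zeta_b\|\le v_b$. Using shared randomness, hash the blocks independently into $Q$ buckets and draw standard Gaussian vectors $\xi_b\in\mathbb R^{p+1}$. The *value* of a bucket is the sum of $\langle\xi_b,\zeta_b\rangle$ over its blocks. This is a public linear function of $\tilde h$. Each client sends its share, rounded to within $\tau_0/100$, and the server averages the shares.

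Fix a block $b$. The other blocks in its bucket contribute at most $8q/Q$ to $Z$ in expectation. With probability at least $0.92$ they contribute at most $10^{-4}$, and then their squared keys sum to at most $(\tau/100)^2$. Given such a hash, the exact bucket value is a centered Gaussian with standard deviation between $v_b/\sqrt2$ and $v_b+\tau/100$.

A standard Gaussian has absolute value in $[0.1,2]$ with probability above $0.87$. So with probability at least $0.8$, the absolute value $\hat v_b$ of the rounded bucket value satisfies
$$0.07v_b-0.01\tau\le\hat v_b\le2v_b+0.03\tau. \tag{6}$$
Replace $\hat v_b$ by its median over $O(\log U)$ independent repetitions. Then (6) holds for all $b$, except with probability $m/U$.

If $v_b\ge\tau$, then $\hat v_b\ge0.06\tau$. Conversely, $\hat v_b\ge0.06\tau$ implies $v_b\ge0.015\tau$, which holds for at most $Z/0.015^2<Q$ blocks. Thus the $\min(Q,m)$ blocks with the largest estimates include every block with $v_b\ge\tau$.

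**Step 4: total cost.** The server requests $\tilde h_b$ for those blocks, computes their exact keys and sorts them. If one of the first $q$ is useful, it takes the first such block as the winner. Otherwise it doubles $q$ and repeats, keeping the same $E_b$. It starts from $q=q_0$.

By Step 3, this procedure stops exactly when $q\ge J+1$, and it identifies the true winner and struck blocks. The query uses $O(\log2m)$ exchanges and
$$O\big((J+\log U)(p+\log U)\big)$$
numbers on each link.

Each number takes $O(\log NU)$ bits. Indeed, (4) and $\psi_b\ge1/T$ bound each client's share of $\zeta_b$ by $2TU$. The Gaussian entries drawn for one value of $q$ are at most $U$ in absolute value, except with probability $1/U$.

Summing over the queries and using (5) gives the stated bound. The exceptional events of Steps 3 and 4, over all queries and all $q$, have total probability below $\delta/4$. The protocol aborts if it would exceed the stated budget, or if it reaches $q\ge m$ without finding a useful block. Every answer is checked against $\tilde h_b$ itself, so every answer is correct. ∎

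## Appendix B: Proof of Theorem 1

Rescale so that $G=R=1$, and subtract constants so that $f_k(0)=0$. Then $|f_k|\le1$ on $\mathcal W$. Each client changes basis so that $X_k$ has orthonormal rows, padding if the rank is below $n_k$. For $w\in\mathcal W$ we then have $\|X_kw\|\le1$, and the subgradients of $F_k$ at $X_kw$ have norm at most $1$. Fix a minimizer $u$ of $f$ on $\mathcal W$.

**Reduction to a target.** We construct a *run* for each target $\ell\in[-1,1]$, with two properties:

- It either rejects or outputs a model with loss at most $\ell+\epsilon/2$.
- If $\ell\ge f(u)$, it rejects with probability at most $\delta'$.

Given this, start with the model $0$ and bisect the interval $[-1,1]$. An accepted target becomes the upper end, and a rejected one becomes the lower end. Use $r=\lceil\log_2(4/\epsilon)\rceil$ runs, each with fresh tolls and $\delta'=\delta/r$. With probability at least $1-\delta$, the lower end never exceeds $f(u)$. The final interval has length at most $\epsilon/2$, so the last model kept has loss at most $f(u)+\epsilon$.

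**Affine lower bounds.** Put $\eta=\epsilon/30$. Let $P_0\subset\mathbb R^{n+N}$ be the set of tuples $\theta=(c_k,g_k)_{k\le N}$ with $c_k\in[-3,1]$ and $g_k$ in the unit ball of $\mathbb R^{n_k}$. Define
$$\mathcal L(w,\theta)=\frac1N\sum_k\big(c_k+\langle g_k,X_kw\rangle\big).$$
Let $P_*\subseteq P_0$ be the convex set of tuples such that $c_k+\langle g_k,X_kw\rangle\le f_k(w)$ for all $k$ and all $w\in\mathcal W$.

This set contains every tuple in $P_0$ with all $c_k\le-2$. It also contains the tuple of tangents to the $F_k$ at any $w\in\mathcal W$, since their intercepts lie in $[-2,0]$. Hence
$$\operatorname{vol}P_*\ge4^{-N}\operatorname{vol}P_0,\qquad f(w)=\max_{\theta\in P_*}\mathcal L(w,\theta)\quad(w\in\mathcal W). \tag{7}$$

Write $a_{b,x}$ for the model with $x\in\mathbb B$ in block $b$ and zeros elsewhere. Since $u\in\mathcal W$, we can write $u=\sum_b\pi_b\,a_{b,x_b}$ for a probability vector $\pi$ and points $x_b\in\mathbb B$. This is the witness.

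**One step.** The server keeps a convex body, initially $P_0$. Let $\theta=(c_k,g_k)_k$ be its centroid. The server sends client $k$ a rounded pair with $|\tilde c_k-c_k|+\|\tilde g_k-g_k\|\le\eta$. There are two cases.

*Case 1: some client finds $w\in\mathcal W$ with $\tilde c_k+\langle\tilde g_k,X_kw\rangle>f_k(w)+4\eta$.* That client sends a vector $z$ with $\|z-X_kw\|\le\eta$ and a number $y\in[f_k(w)+\eta,\,f_k(w)+2\eta]$. The server imposes the *client cut*
$$c_k+\langle g_k,z\rangle\le y.$$
Every point of $P_*$ satisfies this cut. The centroid violates it, because there the left side exceeds $f_k(w)+2\eta$.

*Case 2: no client finds such a point.* Then $\mathcal L(u,\tilde\theta)\le f(u)+4\eta$. The parties call Race on
$$h_b^k(x)=\tfrac16\big(\tilde c_k+\langle\tilde g_k,X_ka_{b,x}\rangle-\ell-5\eta\big).$$
These functions are bounded by $1$. If $\ell\ge f(u)$, the query is valid with $\gamma=\eta/6$. If Race aborts, the run rejects. Otherwise Race returns a model $a=a_{b,x}$ with $\mathcal L(a,\tilde\theta)<\ell+5\eta$.

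Each client then sends a vector $z_k^a$ within $\eta$ of $X_ka$. Put
$$\mathcal L_a(\theta)=\frac1N\sum_k\big(c_k+\langle g_k,z_k^a\rangle\big).$$
On $P_0$, this is within $\eta$ of $\mathcal L(a,\theta)$. The server imposes the *model cut* $\mathcal L_a\ge\ell+7\eta$, which the centroid violates.

**Termination.** Grünbaum's theorem [23] states that a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So each step multiplies the volume by at most $1-1/e$. Stop after
$$T=\lceil3(n+N)\ln(4/\eta)\rceil$$
steps, or earlier if the volume is zero. The final volume is less than $(\eta/4)^{n+N}\operatorname{vol}P_0$.

Let $S$ be the set of models returned, and let $P\supseteq P_*$ be $P_0$ with only the client cuts imposed. By (7), $S$ is not empty. We claim that
$$\max_{\theta\in P}\min_{a\in S}\mathcal L_a(\theta)\le\ell+14\eta. \tag{8}$$
Suppose some $\theta^*\in P$ has a larger value. Each $\mathcal L_a$ varies by at most $6+2\eta\le7$ on $P_0$. So every point of $(1-\eta)\theta^*+\eta P_*$ satisfies all the cuts. By (7), this set has volume at least $\eta^{n+N}4^{-N}\operatorname{vol}P_0$, a contradiction.

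**Output.** By (8) and the minimax theorem, there is a probability vector $\alpha$ on $S$ with $\sum_a\alpha_a\mathcal L_a\le\ell+14\eta$ on $P$. The server knows $P$ and every $\mathcal L_a$, so it can compute $\alpha$.

The function $\sum_a\alpha_a\mathcal L_a$ depends on $\alpha$ only through the vector $\sum_a\alpha_a(z_k^a)_k\in\mathbb R^n$. By Carathéodory's theorem, $\alpha$ can be chosen with at most $n+1$ nonzero entries. The run outputs $w=\sum_a\alpha_a\,a\in\mathcal W$. By (7),
$$f(w)\le\ell+15\eta=\ell+\epsilon/2.$$

**Cost.** Since $N\le n\le m$, we have $T=\tilde O(n)$. By Theorem 2, all the races together cost $\tilde O((m+n)p)=\tilde O(d)$ bits on each link. The remaining messages cost client $k$ a further $\tilde O(n_k)$ bits per step. ∎

## Appendix C: Proof of Theorem 3

Rescale $w$ and the losses so that $\mu=M=1$ and $L=\kappa$. Let $u$ be a best model with at most $s$ nonzero blocks. From $f(u)\le f(0)$ and (2) we get $\|u\|\le2$. As the witness take $\pi_b=\|u_b\|/(2\sqrt s)$ and $x_b=u_b/\|u_b\|$, with $x_b=0$ if $u_b=0$. As in Appendix B, it suffices to construct a run for a target $\ell\in[-1,1]$.

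**The run.** Start with $w=0$ and an empty set $S$ of blocks. Write $\Delta=f(w)-\ell$, and put $\eta=\sqrt{\epsilon/s}/48$. Repeat the following.

1. From rounded local losses, obtain $D\in[\Delta-\epsilon/4,\Delta]$. If $D\le\epsilon/4$, output $w$. Otherwise $\Delta\le2D$, and we put $\vartheta=\frac13\sqrt{D/s}\ge8\eta$.
2. Each client rounds its gradient to within $\eta$. Let $g$ be the average. With logarithmically many random sign measurements [24], obtain $\nu$ with $\|g_S\|\le\nu\le2\|g_S\|$, with high probability.
3. If $\nu>\vartheta\sqrt s$, let $I=S$. This is a *tuning step*.
4. Otherwise call Race with $h_b(x)=\frac12(\vartheta+\langle g_b,x\rangle)$ for $b\notin S$, and $h_b=0$ for $b\in S$. An answer has $b\notin S$ and $\|g_b\|>\vartheta$. Let $I=\{b\}$ and add $b$ to $S$. This is a *selection step*.
5. Aggregate and broadcast $g_I$, and set $w\leftarrow w-g_I/\kappa$.

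The run rejects if Race aborts, if $S$ would exceed $K$ blocks, or if the communication budget would be exceeded. Any output has loss at most $\ell+\epsilon/2$. Now suppose that $\ell\ge f(u)$ and that all norm estimates are correct.

**Validity.** Each client's share of $h_b$ is bounded by $\frac12(\vartheta+1+\eta)\le1$. Let $r=\|u-w\|$. In a selection step $\|g_S\|\le\vartheta\sqrt s$, and $\sum_{b\notin S}\|u_b\|\le\sqrt s\,r$. By (2),
$$\begin{aligned}
\sum_{b\notin S}\big(\vartheta\|u_b\|+\langle g_b,u_b\rangle\big)
&\le\langle\nabla f(w),u-w\rangle+\big(\vartheta\sqrt s+\|g_S\|+\eta\big)r\\
&\le-D-\tfrac12r^2+\sqrt D\,r\;\le\;-\tfrac12D.
\end{aligned}$$
So the query is valid with $\gamma=\epsilon/(32\sqrt s)$.

**Progress.** Every step has $\|g_I\|\ge\vartheta/2\ge4\eta$. By (2), the loss decreases by at least
$$\frac{\|g_I\|^2}{2\kappa}-\frac{\eta\|g_I\|}{\kappa}\ge\frac{\|g_I\|^2}{4\kappa}.$$
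This is at least $\Delta/(72s\kappa)$ in a selection step, and at least $\Delta/(288\kappa)$ in a tuning step. In particular $f(w)\le f(0)$ throughout.

Initially $\Delta\le2$, and the run stops no later than when $\Delta\le\epsilon/4$. So there are at most $K$ selection steps and $O(\kappa\log(8/\epsilon))$ tuning steps. By Theorem 2, the selection steps cost $\tilde O((m+K)p)$ bits on each link. Each tuning step costs $\tilde O(Kp)$ bits. The total is $\tilde O(d+ps\kappa^2)$, and a union bound covers the norm estimates. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Proposition 4.** Alice holds $x\in\{0,1\}^d$ and Bob holds $y\in\{0,1\}^d$, with at most one common $1$. Deciding whether there is one, with error at most $1/3$, takes $\Omega(d)$ bits even with shared randomness [25].

Suppose a federated protocol uses at most $C$ bits in total. Put $B=200Nd$. With shared randomness, draw a uniform client $i$ and independent uniform vectors $r_1,\dots,r_N\in\{1,\dots,B\}^d$. With indices taken modulo $N$, set
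$$c_k=r_k-r_{k+1}+x\,\mathbf 1[k=i]+y\,\mathbf 1[k=i+1],\qquad f_k(w)=\langle c_k,w\rangle.$$
Take $R=1$, $G=B\sqrt d$ and $\epsilon=1/(4N)$. Then $GR/\epsilon=800N^2d^{3/2}$, and the other parameter values follow by scaling. Alice simulates client $i$. Bob simulates the server and all other clients.

Compare this input with the one in which $x+y$ is added to client $1$ instead. One is obtained from the other by shifting each entry of the $r_k$ by at most $2$. Their laws are therefore within $2Nd/B=0.01$ in total variation. The second law does not depend on $i$. By Markov's inequality, link $i$ carries at most $100C/N$ bits with probability at least $0.98$ under the first law. Alice and Bob stop if it would carry more.

Suppose $x_j=y_j=1$. An $\epsilon$-minimizer $w\in\mathcal W$ satisfies
$$\tfrac74\le|\langle x+y,w\rangle|\le1+|w_j|,$$
so $j$ is its largest coordinate in absolute value. Bob checks that coordinate with Alice, using $O(\log d)$ bits. This decides the problem with error at most $0.12$. Hence $100C/N+O(\log d)=\Omega(d)$. ∎

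**Proof of Proposition 5.** Choose distinct coordinates $\sigma(1),\dots,\sigma(n)$ uniformly at random, and let $w_{\sigma(0)}$ stand for the constant $1/n$. Consider the terms
$$\big(w_{\sigma(i)}-w_{\sigma(i-1)}\big)^2,\qquad i=1,\dots,n.$$
Let $f_1$ be the sum of the odd terms and $f_2$ the sum of the even terms. The model with $1/n$ at every $\sigma(i)$ lies in $\mathcal W$ and has loss zero. If some $w_{\sigma(i)}$ is zero, Cauchy–Schwarz gives $f(w)\ge1/(2n^3)>\epsilon$. This proves the first claim.

Each client's terms involve disjoint sets of coordinates. By induction, the local models in round $t\le n$ are supported on $\sigma(1),\dots,\sigma(t)$, and they do not depend on the later values of $\sigma$. So $\mathcal M_n$ is chosen with no information about $\sigma(n)$, which is uniform over the remaining $d-n+1$ coordinates. Put $\mathcal M_n=\emptyset$ if the protocol stops earlier.

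Success requires $\sigma(n)\in\mathcal M_n$. Hence $\mathbb E|\mathcal M_n|\ge0.9(d-n+1)\ge0.45d$. Since the masks are nested, $\mathbb E\sum_t|\mathcal M_t|\ge0.45\,nd$. ∎
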